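# Blind Alternatives and a Sharp Consistency Boundary for a High-Dimensional Two-Sample Spatial-Sign Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Wang (2026) calibrate a two-sample spatial-sign test, based on pairwise-difference quantile (PDQ) scales, for elliptical populations with arbitrary correlation. We show that no consistency theorem of the same generality holds, and we locate the boundary. We assume their scale and quantile conditions, a bounded fourth inverse moment of the normalized radius, comparable sample sizes, $p\ge3$ and $\log p=o(n)$. Suppose that both correlation matrices have effective rank at least an integer $m\ge2$, and that the between-sample ratios of the marginal scales vary by a factor of at most $L$. If $L<4m(m-1)$, the test detects every shift $\delta$ with $n\|\delta\|^2/p\to\infty$. If $L>4m(m-1)$, there are Gaussian models in which its power tends to zero against shifts with $\|\delta\|^2\asymp p$. Under unrestricted correlation, the largest possible dimension of a subspace of such blind directions is $\sqrt L/2+O(1)$. The boundary is derived from a one-dimensional integral formula for the spatial rank function of an elliptical law. We also give a corrected test with no blind direction. It has asymptotically exact size when one effective rank is bounded, and it coincides with the PDQ test with probability tending to one when both diverge.

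**MSC2020 subject classifications:** Primary 62H15; secondary 62G35, 62G20.

## 1. Introduction

Comparing the locations of two populations is a basic task of multivariate analysis. When the dimension exceeds the sample size, Hotelling's statistic is usually replaced by a Euclidean or diagonally weighted distance between the sample means (Bai and Saranadasa, 1996; Chen and Qin, 2010; Srivastava et al., 2013). Strong dependence changes the null law of such statistics (Wang and Xu, 2022). It cannot change the sign of their signal, which is a positive definite quadratic form in the shift.

For heavy-tailed data, Feng et al. (2016) and Li et al. (2016) use spatial signs. Each sample is standardized by its own marginal scales and centered at the estimated location of the other sample. The statistic is, up to sign and centering, the inner product of the two average spatial signs. Under the weak-dependence conditions of those papers the Jacobians of the sign scores are asymptotically scalar, so the local signal is again positive.

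Recent work allows strong dependence. Zhao and Feng (2026) treat the one-sample null distribution. Feng and Wang (2026) introduce the PDQ version of the two-sample statistic, with a weighted chi-square null law and a wild bootstrap for two arbitrary, possibly different, correlation matrices. They study power by simulation, always with equal scatter matrices. Zhao (2026) obtains power results under strong dependence for other robust two-sample statistics, assuming a common scatter matrix.

This leaves open whether the PDQ test is consistent throughout the model in which it is calibrated. We show that it is not. There can be *blind directions*, in which the rejection probability tends to zero even when the root mean square shift per coordinate stays fixed. Let $L$ bound the largest between-sample ratio of marginal scales divided by the smallest. Under Assumptions 2.1–2.4, which are the conditions listed in the abstract, we prove the following.

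1. For every real $m\ge2$, we find the threshold $L^*(m)$ that separates consistency from blindness over correlation matrices of effective rank at least $m$. For integer $m$ it equals $4m(m-1)$ (Theorem 2.2).
2. Under unrestricted correlation, a blind subspace has dimension at most $1+(L^{1/2}+L^{-1/2})/2$, and every smaller even dimension occurs. A blind direction can occur even when $L=1$ (Theorem 2.3).
3. A correction computed from quantities already in the PDQ algorithm removes all blind directions (Theorem 2.4).
4. In the compound-symmetry design of Feng and Wang (2026), with $p\to\infty$, their own alternative becomes blind when marginal scales 1 and 3 are interchanged between the samples. At the critical scale ratio, even a two-sided test has trivial power against shifts far above the detection rate (Theorem 3.1).

It is classical that the symmetrized product of positive definite matrices can be indefinite, and that its positivity is controlled by adding operator angles (Strang, 1962; Gustafson, 1968). We use that idea. To apply it we need the largest angle through which an elliptical spatial rank function can turn its argument, at any distance from the center and for any radial law. Theorem 2.1 supplies this through an integral resembling Dirichlet's formula for the attraction of an ellipsoid. Related calculations were made by Möttönen et al. (1997) for spherical laws, by Magyar and Tyler (2011) for the spatial median, and by Dürre et al. (2016) for the sign covariance matrix.

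Section 2 describes the tests and states the main results. Section 3 treats the compound-symmetry design, and Section 4 concludes. Appendix A contains the proofs. Appendix B discusses the assumptions and the detection rate.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. Let $U(y)=y/\|y\|$, with $U(0)=0$, and let $J(y)=\|y\|^{-1}\{I-U(y)U(y)^\top\}$ be its derivative. Put $\operatorname{sym}(A)=(A+A^\top)/2$. For positive definite $A$, the condition number is $\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$ and the effective rank is $\operatorname{er}(A)=\operatorname{tr}(A)/\lambda_{\max}(A)$. The angle between nonzero vectors is $\angle(x,y)\in[0,\pi]$. For $t\ge1$, put
$$
\gamma(t)=\arcsin\frac{t-1}{t+1},\qquad \nu(t)=\frac{t^{1/2}+t^{-1/2}}2=\frac1{\cos\gamma(t)}.
$$
Positive constants $c,C$ do not depend on the sample sizes or the dimension.

## 2. Method

We observe two independent i.i.d. samples
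$$
X_{ki}=\theta_k+D_k^{1/2}Y_{ki},\qquad Y_{ki}=\xi_{ki}R_k^{1/2}u_{ki},\qquad k=1,2,\quad i\le n_k. \tag{2.1}
$$
Here $D_k=\operatorname{diag}(d_{k1},\dots,d_{kp})$ is positive definite and $R_k$ is a positive definite correlation matrix. The vector $u_{ki}$ is uniform on the unit sphere and independent of $\xi_{ki}>0$.

The function $F_k(t)=\mathbb P(|Y_{k1j}-Y_{k2j}|\le t)$ does not depend on the coordinate $j$. We fix $\alpha\in(0,1)$ and move a scalar between $D_k$ and $\xi_{ki}$ so that $F_k(1)=\alpha$. Put
$$
n=n_1+n_2,\qquad \delta=\theta_1-\theta_2,\qquad \Delta=\|\delta\|/\sqrt p .
$$
We test $H_0:\delta=0$ at a fixed level $\beta\in(0,1)$. The dimension and both populations may depend on $n$.

We first recall the PDQ test. Let $\hat d_{kj}^{1/2}$ be the empirical $\alpha$-quantile of $\{|X_{kij}-X_{klj}|:i<l\}$, and let $\hat D_k=\operatorname{diag}(\hat d_{kj})$. Let $\hat\theta_k$ minimize $\sum_i\|\hat D_k^{-1/2}(X_{ki}-\theta)\|$. The statistic is $\hat R=\hat\psi_1^\top\hat\psi_2$, where
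$$
\hat\psi_1=\frac1{n_1}\sum_iU\{\hat D_1^{-1/2}(X_{1i}-\hat\theta_2)\},\qquad
\hat\psi_2=\frac1{n_2}\sum_iU\{\hat D_2^{-1/2}(\hat\theta_1-X_{2i})\}.
$$
With $\hat Y_{ki}=\hat D_k^{-1/2}(X_{ki}-\hat\theta_k)$, define
$$
\hat S_{ki}=U(\hat Y_{ki}),\quad \hat G_k=\frac1{n_k}\sum_iJ(\hat Y_{ki}),\quad
\hat A=\hat D_2^{-1/2}\hat D_1^{1/2},\quad \hat M=\hat G_2\hat A\hat G_1^{-1}.
$$
For independent Rademacher multipliers $e_{ki}$, put
$$
\bar S_k^*=\frac1{n_k}\sum_ie_{ki}\hat S_{ki},\quad
\psi_1^*=\bar S_1^*-\hat M^{-1}\bar S_2^*,\quad \psi_2^*=\hat M\psi_1^*,\quad Q^*=\psi_1^{*\top}\psi_2^*.
$$
The test rejects when $\hat\pi=\mathbb P^*(Q^*\ge\hat R)\le\beta$, where $\mathbb P^*$ is conditional on the data. Expanding $Q^*$ gives the bootstrap form of Feng and Wang (2026). They subtract the same diagonal correction from $\hat R$ and $Q^*$, which does not affect the decision. The test may be defined arbitrarily when an inverse above does not exist.

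**Assumption 2.1.** The ratio $n_1/n$ has a limit in $(0,1)$, $p\ge3$, and $\log p=o(n)$.

In the remaining assumptions, $c_0\in(0,1)$ is fixed.

**Assumption 2.2.** For all $k$ and $j$, $c_0\le d_{kj}\le1/c_0$.

**Assumption 2.3.** For $k=1,2$ and $|t-1|\le c_0$, $|F_k(t)-\alpha|\ge c_0|t-1|$.

**Assumption 2.4.** For $k=1,2$, $p^2\,\mathbb E\|Y_{k1}\|^{-4}\le1/c_0$.

For $p\ge3$, these follow from the first four assumptions of Feng and Wang (2026) when their inverse-radius bound stays bounded. No positive moment is required.

The population quantities that determine the power are
$$
\psi_k(x)=\mathbb EU(x+Y_{k1}),\qquad G_k=\mathbb EJ(Y_{k1}),\qquad A=D_2^{-1/2}D_1^{1/2},\qquad \ell=\kappa(A),
$$
and
$$
H=p\operatorname{sym}\bigl(D_1^{-1/2}G_1G_2D_2^{-1/2}\bigr).
$$
Thus $\psi_k$ is the spatial rank function, and $\ell$ is the spread of the scale ratios $(d_{1j}/d_{2j})^{1/2}$.

For a nonnegative vector $\mu$, define
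$$
w_\mu(t)=t^{-1/2}\prod_i(1+t\mu_i)^{-1/2},\qquad g_\mu(s)=\int_0^\infty\frac{w_\mu(t)}{1+ts}\,dt .
$$
Let $\mu^{(m)}$ have $\lfloor m\rfloor$ entries $1/m$, followed by the entry $1-\lfloor m\rfloor/m$ and then by zeros. For $m>1$, put
$$
\kappa_m=\frac{g_{\mu^{(m)}}(0)}{g_{\mu^{(m)}}(1/m)},\qquad L^*(m)=\frac{4\kappa_m}{(\kappa_m-1)^2}.
$$
Appendix A.2 shows that
$$
\kappa_m\le\frac m{m-1},\qquad L^*(m)\ge4m(m-1),\qquad\text{with equality for integer } m. \tag{2.2}
$$

We now state the main results. The first needs no condition on the radial law.

**Theorem 2.1.** *Let $Y=\xi R^{1/2}u$ be as in (2.1), with $p\ge3$. Let $f$ be the density of a coordinate of $Y$, let $\psi(x)=\mathbb EU(x+Y)$, and let $x\ne0$.*

*(i) The vector $\psi(x)$ is nonzero and*
$$
\psi(x)=\int_0^\infty\frac{f\bigl(\{t\,x^\top(I+tR)^{-1}x\}^{1/2}\bigr)}{\{t\det(I+tR)\}^{1/2}}\,(I+tR)^{-1}x\,dt. \tag{2.3}
$$

*(ii) If $\operatorname{er}(R)\ge m>1$, then $\angle\{x,\psi(x)\}\le\gamma(\kappa_m)\le\arcsin\{1/(2m-1)\}$.*

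*(iii) If $\mathbb E\xi^{-1}<\infty$, then $G=\mathbb EJ(Y)$ equals $p^{-1/2}f(0)\,g_\mu(R/p)$, where $\mu$ is the spectrum of $R/p$. Moreover $\angle\{x,\psi(x)\}\le\gamma\{\kappa(G)\}$, and $\kappa(G)\le\kappa_m$ when $\operatorname{er}(R)\ge m>1$.*

We call a sequence of unit vectors $v$ a *blind direction* if there is $\Delta_0>0$ with the following property. Under $\delta=\Delta\sqrt p\,v$, the rejection probability tends to zero whenever $\Delta\le\Delta_0$ and $n\Delta^2\to\infty$. A sequence of subspaces is *blind* if every sequence of unit vectors drawn from it is blind.

**Proposition 2.1.** *Under Assumptions 2.1–2.4, for every $h>0$ there is $\Delta_0>0$ such that the following holds when $\Delta\le\Delta_0$ and $n\Delta^2\to\infty$. The power of the PDQ test tends to one if $\delta^\top H\delta\ge h\|\delta\|^2$, and to zero if $\delta^\top H\delta\le-h\|\delta\|^2$.*

When the two scatter matrices are proportional, $H$ is positive definite. Simulations with a common scatter matrix therefore cannot reveal a blind direction.

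**Theorem 2.2.** *Fix $m>1$ and $L\ge1$. Consider models that satisfy Assumptions 2.1–2.4 and*
$$
\min_k\operatorname{er}(R_k)\ge m,\qquad \ell\le L .
$$

*(i) If $L<L^*(m)$, the power of the PDQ test tends to one whenever $n\Delta^2\to\infty$.*

*(ii) If $m\ge2$ and $L>L^*(m)$, there are such models, with normal populations, that have a blind direction. They exist for all sample sizes and dimensions that satisfy Assumption 2.1 with $p$ divisible by a fixed integer $p_0(m)$.*

Part (i) covers arbitrarily large shifts. No test improves on its condition $n\Delta^2\to\infty$ over this class (Appendix B.2).

The next theorem places no restriction on the effective ranks.

**Theorem 2.3.** *Fix $L\ge1$, and consider models that satisfy Assumptions 2.1–2.4 and $\ell\le L$.*

*(i) The matrix $H$ has fewer than $1+\nu(L)$ negative eigenvalues. No subspace of dimension greater than $1+\nu(L)$ is blind.*

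*(ii) Let $d=1$, or let $d$ be a positive even integer with $d<1+\nu(L)$. Then there are such models, with normal populations, that have a blind subspace of dimension $d$. They exist under Assumption 2.1 with $p$ divisible by a fixed integer $p_0(d)$. For $d=1$, all coordinates of both centered populations can have the same law.*

The largest possible blind dimension thus lies between $\nu(L)-1$ and $\nu(L)+1$.

Finally, Theorem 2.1(iii) suggests a correction. With $\hat\ell=\kappa(\hat A)$, put
$$
\hat\omega=\Bigl[\gamma\{\kappa(\hat G_1)\}+\gamma\{\kappa(\hat G_2)\}-\frac1{2\nu(\hat\ell)}\Bigr]_+ . \tag{2.4}
$$

**Algorithm 1 (corrected test).**

1. Compute $\hat\psi_k$, $\hat G_k$ and $\hat A$ as for the PDQ test, and compute $\hat\omega$.
2. Form $\tilde R=\hat R+\hat\omega(\|\hat\psi_1\|^2+\|\hat\psi_2\|^2)/2$.
3. Form $\tilde Q^*=Q^*+\hat\omega(\|\psi_1^*\|^2+\|\psi_2^*\|^2)/2$.
4. Reject when $\mathbb P^*(\tilde Q^*\ge\tilde R)\le\beta$.

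**Theorem 2.4.** *Under Assumptions 2.1–2.4, the corrected test has the following properties.*

*(i) Its power tends to one whenever $n\Delta^2\to\infty$.*

*(ii) If $\min_k\operatorname{er}(R_k)$ is bounded, its rejection probability under $H_0$ tends to $\beta$.*

*(iii) If $\min_k\operatorname{er}(R_k)\to\infty$, then for any $\delta$ it coincides with the PDQ test with probability tending to one.*

In case (iii) the corrected test inherits the size and local power of the PDQ test. It therefore also inherits the dimension restrictions needed to calibrate that test.

## 3. Study of the compound-symmetry design

We examine analytically one of the power experiments of Feng and Wang (2026), changing its marginal scales. Let $p$ be even, fix $\rho\in(0,1)$, and take
$$
R_1=R_2=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top,\qquad \delta=\Delta\mathbf 1,
$$
$$
D_1^{1/2}=\operatorname{diag}(I_{p/2},sI_{p/2}),\qquad D_2^{1/2}=\operatorname{diag}(sI_{p/2},I_{p/2}),\qquad s\ge1 .
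$$
Their experiment has $\rho=0.9$ and $s=1$. Both samples follow the same fixed normal scale mixture, as in Appendix B.1. This includes their normal, $t_3$ and contaminated normal models.

Put $s_p=\{\kappa(G_1)+1\}/\{\kappa(G_1)-1\}$. With $K_0,K_1$ the modified Bessel functions of the second kind, define
$$
a=\frac{1-\rho}{4\rho},\qquad \bar\kappa=\frac{K_0(a)}{2a\{K_1(a)-K_0(a)\}},\qquad s^*(\rho)=\frac{\bar\kappa+1}{\bar\kappa-1}.
$$

**Theorem 3.1.** *In this design, let Assumption 2.1 hold and $p\to\infty$. Then $s_p\to s^*(\rho)$, and $s^*(0.9)<3$.*

*(i) For fixed $s<s^*(\rho)$, there is $\Delta_0>0$ such that the PDQ test has power tending to one when $\Delta\le\Delta_0$ and $n\Delta^2\to\infty$.*

*(ii) For fixed $s>s^*(\rho)$, the direction $\mathbf 1/\sqrt p$ is blind.*

*(iii) If $s=s_p$ and $\Delta=o[\{n\log(pn)\}^{-1/4}]$, then $\hat\pi$ converges in law to the uniform distribution on $(0,1)$.*

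The thresholds do not depend on the radial law. Numerical evaluation gives the following values.

| $\rho$ | 0.5 | 0.9 | 0.99 |
|---|---|---|---|
| $s^*(\rho)$ | 6.03 | 2.88 | 1.95 |

Part (iii) shows that rejecting in both tails does not restore the detection rate. The two-sided test has power tending to its level for $\Delta$ up to $n^{-1/4}$, apart from the factor $\{\log(pn)\}^{1/4}$. The corrected test is consistent as soon as $\sqrt n\,\Delta\to\infty$.

## 4. Conclusion

When the two populations have different shapes, strong dependence can reverse the signal of the PDQ statistic. Under Assumptions 2.1–2.4, and for effective ranks at least $m\ge2$, the boundary of consistency is $L^*(m)$. Blind subspaces have bounded dimension, and a scalar correction removes them.

Three cases remain open: the critical value $L=L^*(m)$, the sharpness of $L^*(m)$ for $1<m<2$, and the exact thresholds for odd blind dimensions $d\ge3$. Our power results are asymptotic, and we have not studied the corrected test by simulation.

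## Appendix A. Proofs of the main results

### A.1 Auxiliary lemmas

**Lemma A.1.** *Let $A$ be positive definite with $\kappa(A)=\ell$. For $y\in\mathbb C^p$ and real $x\neq0$,*
$$
\|A^{1/2}y\|\,\|A^{-1/2}y\|\le\nu(\ell)\|y\|^2,\qquad \angle(x,Ax)\le\gamma(\ell).
$$
*In the plane, $\operatorname{diag}(1,\ell)$ turns the direction with polar angle $\pm\{\pi/4-\gamma(\ell)/2\}$ through $\pm\gamma(\ell)$.*

*Proof.* The first bound is the Kantorovich inequality. The second follows by taking $y=A^{1/2}x$. The last assertion says that the slope $\pm\ell^{-1/2}$ is mapped to $\pm\ell^{1/2}$. ∎

**Lemma A.2.** *Let $A$ be as above, let $P$ be an orthogonal projection of rank $d$, and put $\Pi=A^{1/2}PA^{-1/2}$. For real unit vectors $a,b$,*
$$
\operatorname{tr}\{\Pi(I-aa^\top)(I-bb^\top)\}\ge d-1-\nu(\ell).
$$

*Proof.* We use the reflection argument behind Buzano's inequality. Since $2P-I$ is orthogonal, Lemma A.1 gives, for $y\in\mathbb C^p$,
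$$
|y^*\Pi y|=\tfrac12\bigl|\|y\|^2+(A^{1/2}y)^*(2P-I)A^{-1/2}y\bigr|\le\tfrac12\{1+\nu(\ell)\}\|y\|^2 .
$$
Let $t=a^\top b$ and $N=aa^\top+bb^\top-t\,ab^\top$. The trace in the lemma equals $d-\operatorname{tr}(\Pi N)$.

Take $\phi=\arcsin(t/2)$ and $y=a+\mathrm ie^{\mathrm i\phi}b$. Direct expansion gives
$$
\operatorname{Re}(e^{-\mathrm i\phi}yy^*)=N\cos\phi,\qquad \|y\|^2=2-t^2 .
$$
Hence
$$
\operatorname{tr}(\Pi N)\le\{1+\nu(\ell)\}\frac{1-t^2/2}{(1-t^2/4)^{1/2}}\le1+\nu(\ell).\qquad∎
$$

**Lemma A.3.** *For a weight $W\ge0$ on $(0,\infty)$ with finite positive integral, and for $0\le a\le b$, put*
$$
\varrho_W(a,b)=\int\frac{W(t)}{1+ta}\,dt\Big/\int\frac{W(t)}{1+tb}\,dt .
$$
*If $V>0$ is another such weight and $W/V$ is nonincreasing, then $\varrho_W(a,b)\le\varrho_V(a,b)$.*

*Proof.* Consider the probability measure proportional to $V(t)(1+tb)^{-1}dt$. Under it, the nonincreasing function $W/V$ and the nondecreasing function $(1+tb)/(1+ta)$ have nonpositive covariance. ∎

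**Lemma A.4.** *Let $q(e)=\sum_{a<b}c_{ab}e_ae_b$ with independent Rademacher variables $e_a$ and symmetric coefficients. If $\sum_{a<b}c_{ab}^2=1$ and $\max_a\sum_{b\ne a}c_{ab}^2\le\tau$, then*
$$
\sup_t\mathbb P\{|q(e)-t|\le\varepsilon\}\le C(\varepsilon^{1/2}+\tau^{1/16}).
$$

*Proof.* Replacing the $e_a$ by standard normal variables changes the distribution function by at most $C\tau^{1/16}$ (Mossel et al., 2010, Theorem 2.1). For normal variables the probability is at most $C\varepsilon^{1/2}$ (Carbery and Wright, 2001, Theorem 8). ∎

We also use the following bounds, valid for $y\ne0$ and all $x$:
$$
\|U(y+x)-U(y)\|\le\frac{2\|x\|}{\|y\|},\qquad \|U(y+x)-U(y)-J(y)x\|\le\frac{C\|x\|^2}{\|y\|^2}. \tag{A.1}
$$
The second follows from Taylor's formula when $\|x\|\le\|y\|/2$, and from the first otherwise. With $s=U(y)$, the derivative of $J$ is
$$
J'(y)[x]=\|y\|^{-2}\{3(s^\top x)ss^\top-(s^\top x)I-xs^\top-sx^\top\}. \tag{A.2}
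$$
Its second derivative has norm at most $C\|y\|^{-3}$.

### A.2 The spatial rank function

*Proof of Theorem 2.1 and (2.2).* For a normalizing constant $c_p\le\sqrt p$,
$$
f(s)=c_p\,\mathbb E\bigl\{\xi^{-1}(1-s^2/\xi^2)^{(p-3)/2}\,1(|s|<\xi)\bigr\}.
$$
Since $p\ge3$, the density $f$ is nonincreasing on $[0,\infty)$ and positive near zero. The function $s(t)=\{t\,x^\top(I+tR)^{-1}x\}^{1/2}$ is increasing and of order $\sqrt t$ near zero. The integral in (2.3) therefore converges absolutely.

First let $Y$ be normal with covariance $R$. Use
$$
\|y\|^{-1}=(2\pi)^{-1/2}\int_0^\infty t^{-1/2}e^{-t\|y\|^2/2}dt
$$
together with
$$
\mathbb E\{(x+Y)e^{-t\|x+Y\|^2/2}\}=\det(I+tR)^{-1/2}e^{-s(t)^2/2}(I+tR)^{-1}x .
$$
This gives (2.3). Replacing $x$ by $x/\sigma$ gives (2.3) for covariance $\sigma^2R$, for every $\sigma>0$.

Now let the radial law be arbitrary. For an independent $Z\sim N(0,I)$, we have $U(y)=(\pi/2)^{1/2}\mathbb E\{Z\operatorname{sgn}(Z^\top y)\}$. Given $Z$, the variable $Z^\top Y/(Z^\top RZ)^{1/2}$ has density $f$. With $T=Z^\top x/(Z^\top RZ)^{1/2}$, it follows that
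$$
\psi(x)=\int_0^\infty f\,d\Xi_1,\qquad \Xi_1(ds)=\sqrt{2\pi}\,\mathbb E\{Z\operatorname{sgn}(T)1(|T|>s)\}\,ds .
$$
The vector measure $\Xi_1$ is finite because $|T|\le\|R^{-1/2}x\|$.

The right side of (2.3) is $\int f\,d\Xi_2$, where $\Xi_2$ is the image under $s(\cdot)$ of the finite vector measure $\{t\det(I+tR)\}^{-1/2}(I+tR)^{-1}x\,dt$. Neither $\Xi_1$ nor $\Xi_2$ depends on the radial law. By the normal case, they give the same integral to $e^{-s^2/(2\sigma^2)}$ for all $\sigma>0$. Uniqueness of Laplace transforms yields $\Xi_1=\Xi_2$, which proves (2.3).

Substituting $t/p$ for $t$, we obtain $\psi(x)=N_xx$ with
$$
N_x=p^{-1/2}\int_0^\infty W(t)(I+tR/p)^{-1}dt,\qquad W(t)=w_\mu(t)f\{s(t/p)\}.
$$
The matrix $N_x$ is positive definite, so $\psi(x)\neq0$. The ratio $W/w_\mu$ is nonincreasing. Ordering $\mu_1\ge\dots\ge\mu_p$, Lemma A.3 gives
$$
\kappa(N_x)=\varrho_W(\mu_p,\mu_1)\le\varrho_{w_\mu}(\mu_p,\mu_1). \tag{A.3}
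$$

Suppose that $\operatorname{er}(R)\ge m$, that is, $\mu_1\le1/m$. Then $\mu^{(m)}$ majorizes $\mu$. Since $v\mapsto v/(1+tv)$ is concave,
$$
\sum_i\frac{\mu_i}{1+t\mu_i}\ge\sum_i\frac{\mu_i^{(m)}}{1+t\mu_i^{(m)}}\ge\frac1{1+t/m}.
$$
Put $V(t)=t^{-1/2}(1+t/m)^{-m/2}$. Taking logarithmic derivatives shows that $w_\mu/w_{\mu^{(m)}}$ and $w_{\mu^{(m)}}/V$ are nonincreasing. By Lemma A.3 and a beta integral,
$$
\varrho_{w_\mu}(\mu_p,\mu_1)\le\varrho_{w_\mu}(0,1/m)\le\kappa_m\le\varrho_V(0,1/m)=\frac{\mathrm B(\frac12,\frac{m-1}2)}{\mathrm B(\frac12,\frac{m+1}2)}=\frac m{m-1}. \tag{A.4}
$$
For integer $m$ we have $w_{\mu^{(m)}}=V$. This proves (2.2), and Lemma A.1 gives (ii).

If $\mathbb E\xi^{-1}<\infty$, then $\psi(\varepsilon x)/\varepsilon\to Gx$ as $\varepsilon\downarrow0$, by (A.1) and dominated convergence. Also $N_{\varepsilon x}\to p^{-1/2}f(0)g_\mu(R/p)$. Hence $\kappa(G)=\varrho_{w_\mu}(\mu_p,\mu_1)$, and (iii) follows from (A.3) and (A.4). ∎

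**Lemma A.5.** *Let $p\ge3$ and let Assumptions 2.3–2.4 hold. Omit the sample index and put $S=U(Y)$. The eigenvalues of $\sqrt p\,G$ lie in $[c,C]$, and*
$$
\|\psi(x)-Gx\|\le\frac{C\|x\|^2}p,\qquad \|\psi(x)\|\ge c\min\Bigl(1,\frac{\|x\|}{\sqrt p}\Bigr),\qquad \max_j\mathbb ES_j^4\le\frac C{p^2}.
$$

*Proof.* We have $\alpha=F(1)\le2f(0)$, and $g_\mu(s)\ge\int_0^\infty t^{-1/2}e^{-3t/2}dt$ for $0\le s\le1$. Theorem 2.1(iii) gives the lower eigenvalue bound. The upper bound follows from $\|G\|\le\mathbb E\|Y\|^{-1}$.

The first displayed inequality follows from (A.1). For a unit vector $v$, it implies $v^\top\psi(tv)\ge ct/\sqrt p$ when $t/\sqrt p$ is below a small constant. Convexity of the norm makes $t\mapsto v^\top\psi(tv)$ nondecreasing. This gives the second inequality.

For the third we may assume $p\ge5$. Write $S=V/\|V\|$ in law, with $V\sim N(0,R)$. In an eigenbasis, $V_j=\sum_ia_iZ_i$ and $\|V\|^2=p\sum_i\mu_iZ_i^2$, where $\sum_ia_i^2=1$. Averaging over the signs of the $Z_i$ and using Jensen's inequality gives
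$$
\mathbb ES_j^4\le3\sum_ia_i^2\,\mathbb E(Z_i^4\|V\|^{-4})\le9\,\mathbb E\|V\|^{-4}
=\frac{9\,\mathbb E\|Y\|^{-4}}{(p-2)(p-4)\,\mathbb E\xi^{-4}} .
$$
The middle step holds because $\|V\|^{-4}$ decreases in $|Z_i|$. Finally, $\mathbb E\xi^{-4}\ge\{f(0)/c_p\}^4\ge c/p^2$. ∎

### A.3 Estimated scales and spatial medians

Put $r_n=\{\log(pn)/n\}^{1/2}$. For a given sample, with its index omitted, define
$$
B=\hat D^{-1/2}D^{1/2}=I+E,\qquad z=D^{-1/2}(\hat\theta-\theta),\qquad \Psi(x)=n_k^{-1}\sum_iU\{B(Y_i+x)\}.
$$
Write $E=\operatorname{diag}(\epsilon_j)$, $S_i=U(Y_i)$ and $\bar S=n_k^{-1}\sum_iS_i$.

**Lemma A.6.** *Under Assumptions 2.1–2.4, the following hold.*

*(a) $\|E\|=O_p(r_n)$, and $\Psi(x)=\psi(x)+O_p(n^{-1/2})$ for any random $x$ independent of the sample.*

*(b) $\Psi(0)=\bar S+o_p(n^{-1/2})$.*

*(c) $\|z\|=O_p(\sqrt{p/n})$, $\sqrt p\,\|\hat G-G\|=o_p(1)$, and $\max_i\|\hat S_i-S_i\|=o_p(1)$.*

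*(d) If $a_n=o(n^{-1/4})$, then uniformly over $\|x\|\le a_n\sqrt p$,*
$$
\Psi(x)=G(x+z)+O_p(r_n\|x+z\|/\sqrt p).
$$

*Proof.* (a) The bound on $\|E\|$ is due to Feng and Wang (2026). We need a conditional form of it. The number $\hat q_j=(1+\epsilon_j)^{-1}$ is the empirical $\alpha$-quantile of the $|Y_{ij}-Y_{lj}|$. Deleting $Y_i$ changes their empirical distribution function by at most $2/n_k$.

A $U$-statistic of order two with kernel in $[0,1]$ deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$ (Hoeffding, 1963). Applying this to the remaining observations and using Assumption 2.3, we get
$$
\mathbb P(|\hat q_j-1|>t\mid Y_i)\le Ce^{-cnt^2},\qquad 0<t\le c_0 .
$$
A union bound gives $\|E\|=O_p(r_n)$.

The event $\mathcal E=\{\|E\|\le1/2\}$ has probability tending to one. On it, $|\epsilon_j|\le C\min(|\hat q_j-1|,c_0)$. Hence $\mathbb E(\epsilon_j^21_{\mathcal E}\mid Y_i)\le C/n$. For every fixed $x$, it follows that
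$$
\mathbb E\{\|E\,U(Y_i+x)\|^21_{\mathcal E}\}\le C/n. \tag{A.5}
$$
By (A.1), $\|U(Bs)-s\|\le2\|Es\|$ for unit $s$. The average of the $U(Y_i+x)$ has mean $\psi(x)$ and total variance at most $1/n_k$. Thus $\mathbb E\{\|\Psi(x)-\psi(x)\|^21_{\mathcal E}\}\le C/n$ for every $x$. Conditioning on $x$ proves (a).

(b) By (A.1) and (A.5),
$$
\Psi(0)=\bar S+E\bar S-\sum_j\epsilon_jT_j+O_p(1/n),\qquad T_j=n_k^{-1}\sum_iS_{ij}^2S_i .
$$
Each $T_j$ has mean zero by symmetry. Lemma A.5 gives
$$
\mathbb E\sum_j\|T_j\|\le\sum_j(\mathbb ES_{1j}^4/n_k)^{1/2}\le Cn^{-1/2}.
$$
Since $\|E\|=o_p(1)$ and $\bar S=O_p(n^{-1/2})$, part (b) follows.

(c), (d) We may assume $a_n\ge n^{-1/3}$. Assumption 2.4 and a union bound give $\max_ia_n\sqrt p/\|Y_i\|=o_p(1)$. With probability tending to one, for all $i$ and all $\|x\|\le a_n\sqrt p$, we therefore have
$$
J\{B(Y_i+x)\}=J(Y_i)+J'(Y_i)[x]+O\bigl(\|E\|\,\|Y_i\|^{-1}+\|x\|^2\|Y_i\|^{-3}\bigr).
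$$
We average this over $i$ and compute second moments in Hilbert–Schmidt norm. The averages of $\|Y_i\|^{-1}$ and $\|Y_i\|^{-1}S_iS_i^\top$ are within $O_p\{(np)^{-1/2}\}$ of their means. The averages of $\|Y_i\|^{-2}S_i$ and $\|Y_i\|^{-2}S_i^{\otimes3}$ have mean zero and are $O_p(n^{-1/2}p^{-1})$.

Let $\mathcal G(x)=n_k^{-1}\sum_iJ\{B(Y_i+x)\}$. Using (A.2), we obtain
$$
\sup_{\|x\|\le a_n\sqrt p}\sqrt p\,\|\mathcal G(x)-G\|=O_p(r_n+a_n^2)=O_p(r_n). \tag{A.6}
$$

The point $-z$ minimizes the convex function $x\mapsto n_k^{-1}\sum_i\|B(Y_i+x)\|$. Its gradient at zero is $B\Psi(0)=O_p(n^{-1/2})$. With probability tending to one, its Hessian $B\mathcal G(x)B$ is at least $cp^{-1/2}I$ throughout the ball in (A.6). The function is then larger on the boundary of the ball than at zero, so its minimizer lies inside. It follows that $\|z\|\le C\sqrt p\,\|\Psi(0)\|$ and $\Psi(-z)=0$.

Since $\hat G=\mathcal G(-z)$ and $\hat S_i=U\{B(Y_i-z)\}$, part (c) follows. Integrating the derivative $\mathcal G(\cdot)B$ of $\Psi$ from $-z$ to $x$ gives (d). ∎

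Put $x_k=D_k^{-1/2}\delta$, so that $x_2=Ax_1$. Also put $M=G_2AG_1^{-1}$, $\gamma_k=\gamma\{\kappa(G_k)\}$ and $\hat\delta=\hat\theta_1-\hat\theta_2$. Let $\omega$ be the population version of (2.4). From now on, stochastic orders refer to the joint law of the data and the multipliers.

**Lemma A.7.** *Under Assumptions 2.1–2.4, the following hold.*

*(a) The matrices $M$ and $M^{-1}$ are bounded, $\|\hat M-M\|+|\hat\omega-\omega|=o_p(1)$, and $Q^*$ and $\tilde Q^*$ are $O_p(1/n)$.*

*(b) $\hat\psi_k=\psi_k(\tilde x_k)+O_p(n^{-1/2})$ for vectors $\tilde x_k$ with $\|\tilde x_k-x_k\|=O_p(\sqrt{p/n})$.*

*(c) If $n\Delta^2\to\infty$, then $n\|\hat\psi_1\|\|\hat\psi_2\|\to\infty$ in probability and*
$$
\angle(\hat\psi_1,\hat\psi_2)\le\gamma_1+\gamma_2+\gamma(\ell)+o_p(1).
$$

*(d) If $\Delta=o(n^{-1/4})$, then $\hat\psi_k=G_kD_k^{-1/2}\hat\delta+O_p\{r_n(\Delta+n^{-1/2})\}$.*

*Proof.* Part (a) follows from Lemmas A.5 and A.6 and the bound $\mathbb E^*\|\bar S_k^*\|^2\le1/n_k$.

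Set $\tilde x_1=x_1-A^{-1}z_2$ and $\tilde x_2=x_2+Az_1$. Then $\hat\psi_1=\Psi_1(\tilde x_1)$ and $\hat\psi_2=-\Psi_2(-\tilde x_2)$. Each $\tilde x_k$ is independent of sample $k$, and $\psi_k$ is odd. Parts (b) and (d) therefore follow from Lemma A.6.

If $n\Delta^2\to\infty$, then $\|\tilde x_k-x_k\|=o_p(\|x_k\|)$. By Lemma A.5, $\|\psi_k(\tilde x_k)\|\ge c\min(1,\Delta)$ with probability tending to one, and this dominates $n^{-1/2}$. Apply the triangle inequality for angles along the chain
$$
\hat\psi_1,\ \ \psi_1(\tilde x_1),\ \ \tilde x_1,\ \ x_1,\ \ x_2,\ \ \tilde x_2,\ \ \psi_2(\tilde x_2),\ \ \hat\psi_2 .
$$
Theorem 2.1(iii) and Lemma A.1 bound three of the links by $\gamma_1$, $\gamma(\ell)$ and $\gamma_2$. The other four are $o_p(1)$. ∎

By part (a), the power of the PDQ test tends to one if $n\hat R\to\infty$ in probability, and to zero if $n\hat R\to-\infty$ in probability. The same holds for the corrected test with $\tilde R$ in place of $\hat R$.

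### A.4 The consistency boundary

*Proof of Proposition 2.1.* For $\Delta\le1$, Lemmas A.5 and A.7(b) give $\|\hat\psi_k-G_kx_k\|\le C\Delta^2+o_p(\Delta)$. Also $\|G_kx_k\|\le C\Delta$. Hence
$$
|\hat R-\delta^\top H\delta/p|\le C\Delta^3+o_p(\Delta^2).
$$
It suffices to choose $\Delta_0\le1$ with $C\Delta_0\le h/2$. ∎

The constructions use the following limit, with the convention $\kappa_1=\infty$.

**Lemma A.8.** *Fix $m\ge1$. Let $p>m+1$ and $\mathbb E\xi^{-1}<\infty$, and let $R/p$ have eigenvalues $\mu_i=(1-\varepsilon)\mu_i^{(m)}+\varepsilon/p$. Then $\kappa(G)\to\kappa_m$ as $\varepsilon\downarrow0$, uniformly in $p$.*

*Proof.* By Theorem 2.1(iii), $\kappa(G)=g_\mu(\varepsilon/p)/g_\mu(\mu_1)$. For every $p$,
$$
e^{-\varepsilon t/2}\le w_\mu(t)/w_{(1-\varepsilon)\mu^{(m)}}(t)\le1 .
$$
Let $\varepsilon\to0$ with $p$ varying arbitrarily. For $m>1$, dominated convergence applies with the integrable bound $w_{\mu^{(m)}/2}$. For $m=1$, the numerator diverges by Fatou's lemma and the denominator stays bounded. ∎

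Let $p$ be a multiple of a sufficiently large power of two, $p_0\ge8$. Stacking copies of a Hadamard matrix gives orthonormal vectors $h_1,\dots,h_{p_0/2}\in\mathbb R^{p/2}$ with entries $\pm(2/p)^{1/2}$. Define
$$
v_i(\phi)=(h_i\cos\phi,\ h_i\sin\phi)\in\mathbb R^p .
$$
All correlation matrices constructed below satisfy $R_k\succeq\varepsilon I$ for a fixed $\varepsilon>0$. By Appendix B.1, the corresponding normal populations satisfy Assumptions 2.3–2.4.

*Proof of Theorem 2.2.* Taking sines shows that $\gamma(L)<\pi/2-2\gamma(\kappa_m)$ is equivalent to
$$
\frac{L-1}{L+1}<1-2\Bigl(\frac{\kappa_m-1}{\kappa_m+1}\Bigr)^2,
$$
that is, to $L<L^*(m)$. The same holds with the inequalities reversed.

(i) Theorem 2.1(iii) gives $\gamma_k\le\gamma(\kappa_m)$. By Lemma A.7(c), $\cos\angle(\hat\psi_1,\hat\psi_2)$ exceeds a positive constant with probability tending to one. The same lemma then gives $n\hat R\to\infty$ in probability.

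(ii) Since $m\ge2$, for any angle $\phi$ we can choose $\chi$ with $\cos2\chi=-\cos(2\phi)/(m-1)$. Define
$$
R(\phi)=\varepsilon I+(1-\varepsilon)p\Bigl\{\frac1m v_1(\phi)v_1(\phi)^\top+\sum_{i=2}^{\lfloor m\rfloor+1}\mu_i^{(m)}v_i(\chi)v_i(\chi)^\top\Bigr\}.
$$
Its diagonal entries are
$$
1\pm(1-\varepsilon)\{m^{-1}\cos2\phi+(1-m^{-1})\cos2\chi\}=1 .
$$
Thus $R(\phi)$ is a correlation matrix with the spectrum in Lemma A.8, and $\operatorname{er}\{R(\phi)\}\ge m$.

The vectors $v_1(\phi)$ and $v_1(\phi+\pi/2)$ belong to its largest and smallest eigenvalues. The plane they span does not depend on $\phi$. In this basis the associated Jacobian acts on the plane as a positive multiple of $\operatorname{diag}(1,\kappa)$, where $\kappa=\kappa(G)$ does not depend on $\phi$. By Lemma A.8, we can fix $\varepsilon$ so that $\cos\{2\gamma(\kappa)+\gamma(L)\}\le-c$ for all $p$.

Take $D_1=I$ and $D_2^{-1/2}=\operatorname{diag}(I_{p/2},LI_{p/2})$, so that $\ell=L$. Put
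$$
\phi_1=\frac\pi4-\frac{\gamma(L)}2,\qquad \phi_2=\phi_1+\gamma(L),\qquad b=\frac\pi4-\frac{\gamma(\kappa)}2 .
$$
Let $R_1=R(\phi_1+b)$ and $R_2=R(\phi_2-b)$, and let $\delta$ point along $v_1(\phi_1)$.

By Lemma A.1, $x_2$ points along $v_1(\phi_2)$. By the same lemma, $G_1x_1$ points along $v_1\{\phi_1-\gamma(\kappa)\}$ and $G_2x_2$ points along $v_1\{\phi_2+\gamma(\kappa)\}$. Lemma A.5 now gives
$$
\delta^\top H\delta=p\,\|G_1x_1\|\,\|G_2x_2\|\cos\{2\gamma(\kappa)+\gamma(L)\}\le-c\|\delta\|^2 .
$$
Proposition 2.1 completes the proof. ∎

### A.5 The dimension of a blind subspace

Let $\Lambda=\operatorname{diag}(I_{p/2},-I_{p/2})$. For symmetric $N$, the matrix $\Lambda N-N\Lambda$ is skew-symmetric. Hence
$$
\operatorname{sym}\{(I+\eta\Lambda)N(I-\eta\Lambda)\}=N-\eta^2\Lambda N\Lambda . \tag{A.7}
$$

*Proof of Theorem 2.3.* (i) Put $\zeta_k=\mathbb E\|Y_{k1}\|^{-1}$. Then $G_k=\zeta_k\mathbb E(I-a_ka_k^\top)$, where $a_k$ has the law of $U(Y_{k1})$ under the weight $\|Y_{k1}\|^{-1}/\zeta_k$. Take $a_1$ and $a_2$ independent.

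Let $\mathcal V$ be a subspace of dimension $d$. Choose an orthonormal basis $y_1,\dots,y_d$ of $(D_1D_2)^{-1/4}\mathcal V$, and let $P$ be the projection onto that space. The vectors $\delta_i=(D_1D_2)^{1/4}y_i$ lie in $\mathcal V$ and satisfy $D_1^{-1/2}\delta_i=A^{-1/2}y_i$ and $D_2^{-1/2}\delta_i=A^{1/2}y_i$. Averaging Lemma A.2 over $a_1$ and $a_2$ gives
$$
\sum_{i=1}^d\delta_i^\top H\delta_i=p\operatorname{tr}(A^{1/2}PA^{-1/2}G_1G_2)\ge p\,\zeta_1\zeta_2\{d-1-\nu(L)\}.
$$
If $H$ is negative definite on $\mathcal V$, this forces $d<1+\nu(L)$.

Now let $d>1+\nu(L)$. We have $p\zeta_1\zeta_2\ge c$ by Lemma A.5, and $\|\delta_i\|\le C$ by Assumption 2.2. Hence some $\delta_i$ satisfies $\delta_i^\top H\delta_i\ge c\|\delta_i\|^2$. By Proposition 2.1, its direction is not blind.

(ii) First let $d=2m$ be even, and put $v_i=v_i(\pi/4)$. These vectors have entries $\pm p^{-1/2}$, so
$$
R_1=\varepsilon I+(1-\varepsilon)\frac pm\sum_{i=1}^{m}v_iv_i^\top,\qquad
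R_2=\varepsilon I+(1-\varepsilon)\frac pm\sum_{i=m+1}^{2m}v_iv_i^\top
$$
are correlation matrices. Take
$$
D_1^{-1/2}=I+\eta\Lambda,\qquad D_2^{-1/2}=I-\eta\Lambda,\qquad \eta=\frac{\sqrt L-1}{\sqrt L+1}.
$$
Then $\ell=L$ and $1+\nu(L)=2/(1-\eta^2)$.

The matrices $G_1$ and $G_2$ commute. Each has an eigenvalue $g$ on the span of its own $m$ vectors and the eigenvalue $g\kappa$ on the orthogonal complement. Every $\Lambda v_i$ is orthogonal to all the $v_j$. Therefore (A.7) gives
$$
Hv_i=pg^2\kappa(1-\eta^2\kappa)v_i,\qquad i\le2m .
$$
The condition $2m<1+\nu(L)$ says that $\eta^2>(m-1)/m=1/\kappa_m$. By Lemma A.8, a fixed small $\varepsilon$ gives $\eta^2\kappa\ge1+c$ for all $p$. Since $pg^2\ge c$, Proposition 2.1 shows that the span of $v_1,\dots,v_{2m}$ is blind.

For $d=1$, take $D_1=D_2=I$ and $R_k=\varepsilon I+(1-\varepsilon)p\,b_kb_k^\top$. Here $b_1=\mathbf 1/\sqrt p$, and $b_2$ is obtained by reversing the signs of one quarter of its entries. Then $b_1^\top b_2=1/2$ and $G_k=g\kappa(I-t\,b_kb_k^\top)$, where $t=1-1/\kappa$. For $x=b_1+b_2$,
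$$
x^\top Hx=pg^2\kappa^2\Bigl(3-\frac92t+\frac98t^2\Bigr).
$$
By Lemma A.8, the last factor tends to $-3/8$ as $\varepsilon\downarrow0$, uniformly in $p$. Fix a small $\varepsilon$ and apply Proposition 2.1. ∎

### A.6 Wild bootstrap and the corrected test

Put $S_{ki}=U(Y_{ki})$, $\Omega_k=\mathbb E(S_{k1}S_{k1}^\top)$ and
$$
N_1=\operatorname{sym}(M)+\frac\omega2(I+M^\top M),\qquad N_2=M^{-\top}N_1M^{-1}.
$$
Let $v$ be a leading unit eigenvector of $R_k$. By symmetry it is also an eigenvector of $\Omega_k$. With $\mu_1=1/\operatorname{er}(R_k)$, Jensen's inequality given $Z_1$ yields
$$
v^\top\Omega_kv=\mathbb E\frac{\mu_1Z_1^2}{\sum_i\mu_iZ_i^2}\ge\mathbb E\frac{\mu_1Z_1^2}{1+\mu_1Z_1^2}. \tag{A.8}
$$

**Lemma A.9.** *Let $H_0$ and Assumptions 2.1–2.4 hold, and suppose that $\max_k\operatorname{tr}\{(N_k\Omega_k)^2\}\ge c$. For any function of the data $\iota_n=o_p(1/n)$, the probability $\mathbb P^*(\tilde Q^*\ge\tilde R+\iota_n)$ is asymptotically uniform on $(0,1)$. The same holds if $\hat\omega$ and $\omega$ are replaced by zero throughout.*

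*Proof.* Define
$$
y(e)=n_1^{-1}\sum_ie_{1i}S_{1i}-M^{-1}n_2^{-1}\sum_ie_{2i}S_{2i},\qquad q(e)=n\,y(e)^\top N_1y(e).
$$
Lemma A.6(b)–(d) gives $G_kz_k=\bar S_k+o_p(n^{-1/2})$. By Lemma A.7(d), $\hat\psi_1$ and $\hat\psi_2$ therefore equal $y(\mathbf 1)$ and $My(\mathbf 1)$ up to $o_p(n^{-1/2})$. Moreover,
$$
\mathbb E^*\Bigl\|n_k^{-1}\sum_ie_{ki}(\hat S_{ki}-S_{ki})\Bigr\|^2\le n_k^{-1}\max_i\|\hat S_{ki}-S_{ki}\|^2=o_p(1/n).
$$
Together with Lemma A.7(a), this gives
$$
n(\tilde R+\iota_n)=q(\mathbf 1)+o_p(1),\qquad n\tilde Q^*=q(e)+o_p(1). \tag{A.9}
$$

Given the data, $q(e)$ is a constant plus a multilinear quadratic form with coefficients bounded by $C/n$. For either $k$, the sum of the squared coefficients is at least a constant multiple of
$$
n_k^{-2}\sum_{i\ne l}(S_{ki}^\top N_kS_{kl})^2=\operatorname{tr}\{(N_k\Omega_k)^2\}+o_p(1).
$$
The equality holds because the kernel is bounded. Lemma A.4 shows that, with probability tending to one,
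$$
\sup_t\mathbb P^*\{|q(e)-t|\le\varepsilon\}\le C(\varepsilon^{1/2}+n^{-1/16})\quad\text{for all }\varepsilon\ge0. \tag{A.10}
$$

Condition on the unordered pairs $\{\pm S_{ki}\}$. By central symmetry, $q(\mathbf 1)$ then has the law that $q(e)$ has under $\mathbb P^*$. By (A.10), the largest atom of this law is $o_p(1)$. Hence $\mathbb P^*\{q(e)\ge q(\mathbf 1)\}$ is asymptotically uniform. By (A.9) and (A.10), the probability in the lemma differs from it by $o_p(1)$. ∎

*Proof of Theorem 2.4.* The cosine is decreasing and 1-Lipschitz on $[0,\pi]$. Consequently, if $\angle(a,b)\le\gamma(\ell)+\gamma_1+\gamma_2+\varepsilon$ with $\varepsilon\ge0$, then
$$
\begin{aligned}
a^\top b+\frac\omega2(\|a\|^2+\|b\|^2)
&\ge\|a\|\|b\|\Bigl\{\frac1{\nu(\ell)}-\gamma_1-\gamma_2-\varepsilon+\omega\Bigr\}\\
&\ge\|a\|\|b\|\Bigl\{\frac1{2\nu(\ell)}-\varepsilon\Bigr\}.
\end{aligned}\tag{A.11}
$$
Assumption 2.2 keeps $\ell$ bounded.

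(i) The first inequality in (A.11) holds for any nonnegative weight, in particular for $\hat\omega=\omega+o_p(1)$. Lemma A.7(c) then gives $n\tilde R\to\infty$ in probability.

(ii) By Lemma A.1, $\angle(y,My)\le\gamma_1+\gamma(\ell)+\gamma_2$. Applying (A.11) to $y$ and $My$ gives $N_1\succeq cI$, and hence $N_2\succeq cI$. Thus $\operatorname{tr}\{(N_k\Omega_k)^2\}\ge c\|\Omega_k\|^2$. By (A.8), Lemma A.9 applies.

(iii) Theorem 2.1(iii), (2.2) and Lemma A.6(c) give $\kappa(\hat G_k)\to1$ in probability. Since $\hat\ell=O_p(1)$, we have $\mathbb P(\hat\omega=0)\to1$. ∎

### A.7 Compound symmetry

*Proof of Theorem 3.1.* The spectrum of $R_1/p$ is $\mu_1=\rho+(1-\rho)/p$ and $\mu_i=(1-\rho)/p$ for $i\ge2$. Thus
$$
w_\mu(t)\to t^{-1/2}(1+\rho t)^{-1/2}e^{-(1-\rho)t/2}.
$$
The convergence is dominated by the integrable function $[t(1+\rho t)\{1+(1-\rho)t/2\}]^{-1/2}$. Substitute $\rho t=\sinh^2(y/2)$ and integrate by parts in the denominator. This gives
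$$
\kappa(G_1)\to\frac{\int_0^\infty e^{-a\cosh y}dy}{\int_0^\infty\operatorname{sech}^2(y/2)e^{-a\cosh y}dy}
=\frac{K_0(a)}{2a\int_0^\infty(\cosh y-1)e^{-a\cosh y}dy}=\bar\kappa .
$$
Hence $s_p\to s^*(\rho)$.

For $\rho=0.9$ we have $a=1/36$. The series for $K_0$ gives $K_0(a)>\log72-0.578>3.69$. Also $aK_1(a)<1$, since $xK_1(x)$ decreases from its limit one at zero. Therefore
$$
\bar\kappa>\frac{3.69}{2(1-3.69/36)}>2,
$$
and so $s^*(0.9)<3$.

Let $\eta=(s-1)/(s+1)$ and $b=(1+1/s)/2$. Then $D_1^{-1/2}=b(I+\eta\Lambda)$ and $D_2^{-1/2}=b(I-\eta\Lambda)$. The matrix $G_1=G_2$ has an eigenvalue $g$ on $\mathbf 1$ and the eigenvalue $g\kappa(G_1)$ on $\Lambda\mathbf 1$. By (A.7),
$$
H\mathbf 1=pb^2g^2\{1-\eta^2\kappa(G_1)^2\}\mathbf 1 .
$$
Parts (i) and (ii) follow from Proposition 2.1.

If $s=s_p$, then $H\delta=0$. Under the condition in (iii), Lemma A.7(d) gives
$$
\hat R=\hat\delta^\top H\hat\delta/p+O_p\{r_n(\Delta^2+n^{-1})\}=(\hat\delta-\delta)^\top H(\hat\delta-\delta)/p+o_p(1/n).
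$$
Subtract $\delta$ from the first sample. This produces data satisfying $H_0$, leaves $Q^*$ unchanged, and replaces $\hat\delta$ by $\hat\delta-\delta$. It therefore changes $\hat R$ by $o_p(1/n)$.

It remains to apply Lemma A.9 with zero weight. The vector $v=\mathbf 1/\sqrt p$ is an eigenvector of $G_1$ and $\Omega_1$, so $v^\top Mv=v^\top Av\ge1$. Hence $\operatorname{tr}\{(N_1\Omega_1)^2\}\ge(v^\top\Omega_1v)^2$, which is bounded away from zero by (A.8). ∎

## Appendix B. Comments on the assumptions and the detection rate

### B.1 Normal scale mixtures

Let $Y=\sigma R^{1/2}Z$, where $Z\sim N(0,I_p)$ is independent of $\sigma>0$. Suppose that $\sigma$ has a fixed law with $\mathbb E\sigma^{-4}<\infty$, scaled so that $F(1)=\alpha$. This covers normal laws, finite normal scale mixtures, and $t$ laws with any fixed degrees of freedom.

The function $F$ is fixed and has a positive nonincreasing density, so Assumption 2.3 holds. If $R\succeq\varepsilon I$ and $p\ge5$, then
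$$
p^2\,\mathbb E\|Y\|^{-4}\le\frac{p^2\,\mathbb E\sigma^{-4}}{\varepsilon^2(p-2)(p-4)},
$$
so Assumption 2.4 holds. By Theorem 2.1(iii), the radial law affects $G$ only through a scalar. The constructions in Theorems 2.2 and 2.3 therefore work for all these families.

### B.2 The detection rate

Fix $m>1$ and let $p\ge\max(2m,5)$. Take normal populations with $D_1=D_2=I$ and a common compound-symmetry matrix $R$ whose largest eigenvalue is $p/m$. Since $R\succeq(1-1/m)I$, this model belongs to the class in Theorem 2.2.

For $\delta=\Delta\mathbf 1$, we have $\delta^\top R^{-1}\delta=m\Delta^2$. By the Neyman–Pearson lemma, every level-$\beta$ test has power at most $\Phi\{\Phi^{-1}(\beta)+C\sqrt n\,\Delta\}$, where $\Phi$ is the standard normal distribution function. The condition $n\Delta^2\to\infty$ is therefore necessary for consistency over the class. This is a worst-case statement, and weakly dependent members of the class allow smaller shifts to be detected.
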